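\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\Omega}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\EE}{\mathbb E}
\newcommand{\half}{\tfrac12}
\newcommand{\qf}[2]{\langle #1#2,#2\rangle}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{spt}
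\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title[The first eigenvalue for large $p$]{Sharp asymptotics of the first eigenvalue of the $p$-Laplacian and a transport problem with entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf ABSTRACT.}
The $p$-th root of the first Dirichlet eigenvalue $\lambda_p$ of the $p$-Laplacian tends to the inverse of the inradius $R$ as $p\to\infty$. We determine the behavior of $\lambda_p$ itself. On every bounded domain we express it, up to a factor depending only on the dimension, through a problem of Kantorovich type. On a generic smooth domain we prove that $\lambda_p\sim\cC\,p^{m/2}R^{-p}$, where $m$ is the number of points at which the largest inscribed ball touches the boundary and $\cC$ is given by a transport problem with entropy. A similar formula holds for every convex polytope. In the generic case we also identify the optimal flux that the eigenfunctions select. When several balls of radius $R$ compete we find which ones can be selected, and this gives a negative answer to a question of Champion, De Pascale and Jimenez.

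\noindent{\bf AMS (MOS) Subject Classification.} 35P30, 35J92, 49Q22.\par}

\section{INTRODUCTION}

Let $\om\subset\R^N$, $N\ge2$, be bounded, open and connected. The first eigenvalue of the $p$-Laplacian is the least number $\lambda_p$ for which
\begin{equation}\label{pde}
\left\{\begin{array}{ll}
-\dive(|\nabla u|^{p-2}\nabla u)=\lambda_p|u|^{p-2}u&\text{in }\om,\\
u=0&\text{on }\partial\om
\end{array}\right.
\end{equation}
admits a nonzero weak solution. We write $u_p$ for the positive solution with $\|u_p\|_p=1$, $d$ for the distance to $\partial\om$, $R=\max d$ for the inradius, and $M=\argmax d$.

Juutinen, Lindqvist and Manfredi \cite{JLM} and Fukagai, Ito and Narukawa \cite{FIN} proved that $\lambda_p^{1/p}\to1/R$, and that the cluster points $u_\infty$ of $(u_p)$ solve the $\infty$-eigenvalue problem. Champion, De Pascale and Jimenez \cite{CDJ} then studied the measures
\begin{equation}\label{measures}
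f_p=u_p^{p-1}dx,\qquad
\sigma_p=\frac{|\nabla u_p|^{p-2}\nabla u_p}{\lambda_p}dx,\qquad
\mu_p=\frac{|\nabla u_p|^{p-2}}{\lambda_p}dx .
\end{equation}
They showed that any limit $f_\infty$ is a probability on $M$, and that $\sigma_\infty$ is an optimal flux for the transport of $f_\infty$ to the boundary. This point of view was developed further in \cite{BK}.

These results leave two things undetermined. The first is the size of $\lambda_p$, since the $p$-th root erases every polynomial factor. For convex domains the bounds of \cite{Ka} and \cite{BD} read
\begin{equation}\label{known}
(p-1)\Big(\frac{\pi}{p\sin(\pi/p)}\Big)^p\le\lambda_pR^p\le\frac{(p+1)\cdots(p+N)}{N!},
\end{equation}
which allows any growth between $p$ and $p^N$. The left side is the exact value for an interval; see \cite{PFR} for its expansion and for recent computations with large $p$. To our knowledge the growth rate was not known even for a square.

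The second is the choice made by the eigenfunctions. Every probability on $M$, sent along shortest segments in any proportions, is optimal in the limit problem. In this connection \cite[Remark 5.2]{CDJ} asks whether $\argmax u_\infty=M$, and suggests that $\spt f_\infty=M$ may hold. The first equality is true in convex domains \cite{Yu}. It fails for a solution of the limit equation in a symmetric dumbbell \cite{HSY}, but that solution is not a limit of $(u_p)$.

Our purpose is to address both points by going one order beyond the limit problem. For a class of domains which includes the generic smooth ones, and for all convex polytopes, we prove that
\begin{equation}\label{intro}
\lambda_p\sim\cC\,p^{(k+1)/2}R^{-p}.
\end{equation}
Here $k$ is the dimension spanned by the directions in which a largest inscribed ball touches $\partial\om$. Generically there are $k+1$ contact points. The constant $\cC$ depends only on these directions and on the curvature of $\partial\om$ at the contact points. For instance, if $P_q$ is the regular $q$-gon of inradius $1$, then
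\begin{equation}\label{examples}
\lambda_p\big((-1,1)^N\big)\sim\frac{p^{(N+1)/2}}{e^{(N-1)/2}(N-1)!},
\qquad
\lambda_p(P_q)\sim\frac{\cot(\pi/q)}{\sqrt e}\,p^{3/2}.
\end{equation}
In the same class we compute the share of the flux that reaches each contact point. Generically the shares are the barycentric coordinates of the center. If there are several largest balls, only those which minimize first $k$ and then $\cC$ can carry $f_\infty$ or a maximum of $u_\infty$. So both equalities proposed in \cite{CDJ} can fail. For an arbitrary domain we determine $\lambda_p$ up to the factor $16^{N+1}$ by a formula without derivatives.

The picture behind \eqref{intro} is that the flux travels in beams of width $p^{-1/2}$ around the transport rays. The cross-section of a beam is Gaussian, and it evolves so as to minimize the kinetic energy of Benamou and Brenier \cite{BB} plus an entropy. This functional and its dual are known from weak KAM theory and mean field games \cite{Ev,Po}. Gaussian solutions of related systems appear in \cite{Dy,Gu}.

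In \S2 we fix the hypotheses and prove some elementary estimates. In \S3 we solve the problem for the beams and define $\cC$. The results on $\lambda_p$ are proved in \S4, and the limits of the measures \eqref{measures} are identified in \S5.

\section{NOTATION AND PRELIMINARY RESULTS}

\subsection*{The first eigenfunctions}
Recall that $\lambda_p$ is the minimum of $\|\nabla u\|_p^p/\|u\|_p^p$ on $W^{1,p}_0(\om)\setminus\{0\}$. Since $\lambda_p(t\om)=t^{-p}\lambda_p(\om)$, \emph{we assume from now on that $R=1$}. We set $n=N-1$ and take $p\ge4N$. Functions of $W_0^{1,p}(\om)$ are then continuous, and we extend them by zero. The letters $c,C$ stand for positive constants independent of $p$.

We use the following facts from \cite[\S3 and Theorem 5.1]{CDJ}, which need no regularity of $\partial\om$. Every sequence $p\to\infty$ has a subsequence along which $u_p\to u_\infty$ uniformly and $(f_p,\sigma_p,\mu_p)\ws(f_\infty,\sigma_\infty,\mu_\infty)$ on $\overline\om$. Moreover $u_\infty\le d$, $\max u_\infty=1$, $f_\infty$ is a probability, and $-\dive\sigma_\infty=f_\infty$ in $\om$. The upper bound in \eqref{known} comes from a conical test function and holds in every domain. (The bound $\lambda_p^{1/p}\le1/R$ of \cite[Lemma 2.1]{CDJ} is valid only in the limit.)

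\subsection*{Nondegenerate domains}
A \emph{contact direction} of $x_0\in M$ is a unit vector $e$ such that $x_0+e\in\partial\om$.

\begin{definition}\label{nondeg}
The domain $\om$ is \emph{nondegenerate} if every $x_0\in M$ satisfies the following.
\begin{itemize}
\item[(H1)] It has finitely many contact directions $e_1,\dots,e_m$. Near $x_0+e_j$ the set $\om$ coincides with $\{x_0+te_j+y:\ y\perp e_j,\ t<h_j(y)\}$, where $h_j$ is $C^3$ and
\[
h_j(y)=1-\half\qf{K_j}{y}+O(|y|^3),\qquad K_j=K_j^T<I .
\]
\item[(H2)] The origin lies in the relative interior of the convex hull of the $e_j$, and these vectors either span $\R^N$ or are affinely independent.
\item[(H3)] $d(x)\le1-c|x-x_0|^2$ near $x_0$.
\end{itemize}
\end{definition}

Nothing is required of $\partial\om$ away from the contact points. Convex polytopes with a single largest ball are nondegenerate, and so are ellipsoids with a single shortest axis.

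The conditions also hold for a $C^2$-open and dense set of smooth domains. Indeed, by \cite{ACD}, for such a set of boundaries the critical points of $d$ are finite in number. Each lies in the relative interior of a nondegenerate simplex formed by its projections, and the corresponding sphere does not osculate the boundary. Near a critical point $x_0$ the slope of $d$ at $x$ is at least $c|x-x_0|$, which gives (H3) at a maximum by Ekeland's principle. Genericity plays no role in our proofs.

Let $\om$ be nondegenerate, so that $M$ is finite. For $x_0\in M$ we put
\[
V=\operatorname{span}\{e_1,\dots,e_m\},\qquad W=V^\perp,\qquad k=k(x_0)=\dim V,
\]
and we let $T(x_0)$ be the union of the rays $[x_0,x_0+e_j]$. An interior point of a ray has a unique nearest boundary point, and $\om$ has a unique inner normal at a contact point. Hence distinct rays meet only at a common center, and the sets $T(x_0)$ are pairwise disjoint. When the $e_j$ are affinely independent, in particular when $W\ne\{0\}$, we define $\beta_j>0$ by
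\[
\textstyle\sum\beta_j=1,\qquad\sum\beta_je_j=0.
\]
Finally, $H_j=K_j(I-K_j)^{-1}$.

\begin{lemma}\label{geom}
For small $z\in V$ and $\eta\in W$ one has
\begin{equation}\label{decay}
d(x_0+z+\eta)\le1-c(|z|+|\eta|^2).
\end{equation}
If $W\neq\{0\}$, then $\sum\beta_j\qf{H_j}{\eta}\ge c|\eta|^2$ for all $\eta\in W$.
\end{lemma}

\begin{proof}
Take $x_0=0$ and $x=z+\eta$. By (H2),
\[
d(x)\le\min_j|x-e_j|\le1-\max_jz\cdot e_j+\half|x|^2\le1-c|z|+\half|x|^2 .
\]
A suitable convex combination of this inequality and (H3) gives \eqref{decay}.

By (H1), the distance from a small $x=te_j+y$ to the part of $\partial\om$ near $e_j$ is, up to $o(|x|^2)$,
\[
1-t+\half\min_{y'}\big(|y'-y|^2-\qf{K_j}{y'}\big)=1-t-\half\qf{H_j}{y}.
\]
Given a small $\eta\in W$, affine independence provides $z\in V$, $z=O(|\eta|^2)$, such that $z\cdot e_j+\half\qf{H_j}{\eta}$ does not depend on $j$. The common value is $\half\sum\beta_j\qf{H_j}{\eta}$, and (H3) at $z+\eta$ yields the second claim.
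\end{proof}

\subsection*{Two tools}
The first tool is Morrey's inequality, with its dependence on $p$ made explicit.

\begin{lemma}\label{morrey}
Let $u\in W^{1,p}(\R^N)$, and let $D$ be the set of points within distance $|x-y|/\sqrt p$ of the segment $[x,y]$. Then
\[
|u(x)-u(y)|^p\le C_N\,p^{n/2}|x-y|^{p-N}\int_D|\nabla u|^p .
\]
\end{lemma}

\begin{proof}
We may assume that $u$ is smooth, $x=0$ and $|y|=1$. Put $r(t)=2\min(t,1-t)$. For $b\perp y$ with $|b|\le p^{-1/2}$, the path $ty+r(t)b$, $0\le t\le1$, joins $x$ to $y$ in $D$ with speed at most $(1+4/p)^{1/2}$. Integrate $|\nabla u|$ along it, average in $b$, and apply H\"older's inequality in $b$ and then in $t$. This gives
\[
|u(x)-u(y)|^p\le C_N\,p^{n/2}\Big(\int_0^1r^{-n/(p-1)}dt\Big)^{p-1}\int_D|\nabla u|^p .
\]
The middle factor equals $(\frac{p-1}{p-N})^{p-1}\le e^{2n}$.
\end{proof}

The second tool comes from the theory of extremal length \cite{Fu}. Given a bounded upper semicontinuous weight $\varphi\ge0$ on $\overline\om$, set
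\[
w_\varphi(x)=\inf\Big\{\int_\gamma\varphi\,ds:\ \gamma\text{ a rectifiable curve in $\overline\om$ from $x$ to }\partial\om\Big\}.
\]
This function is Lipschitz, vanishes on $\partial\om$, and satisfies $|\nabla w_\varphi|\le\varphi$ a.e. Therefore
\begin{equation}\label{weight}
\lambda_p\le\int_\om\varphi^p\Big/\int_\om w_\varphi^p .
\end{equation}

\section{A TRANSPORT PROBLEM WITH ENTROPY}

\subsection*{A single beam}
Let $K<I$ be a symmetric $n\times n$ matrix. For $A\in H^1((0,1);\R^{n\times n})$ and a symmetric matrix $\Sigma\ge0$ we define
\begin{gather*}
\cA_K(A)=\frac12\int_0^1\Big(|A'|^2-\log\det(2\pi eAA^T)\Big)dt-\frac12\tr\big(KA(1)A(1)^T\big),\\
J(K,\Sigma)=\inf\{\cA_K(A):\ A(0)=\Sigma^{1/2}\},
\end{gather*}
where $|\cdot|$ is the Frobenius norm. Let $\rho_t$ be the centered Gaussian density with covariance $A(t)A(t)^T$. Then $\cA_K$ is the sum of the kinetic energy of a flow carrying $\rho_t$, the entropy $\iint\rho_t\log\rho_t$, and a terminal cost due to the curvature of the boundary.

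Since $K<I$ and $|A(t)|\le|A(0)|+\|A'\|_2$, we have
\begin{equation}\label{coercive}
\cA_K(A)\ge c\int_0^1\big(|A'|^2+|\log\det AA^T|\big)dt-C
\end{equation}
when $A(0)$ ranges in a bounded set. By weak compactness and Fatou's lemma, $J(K,\cdot)$ is therefore lower semicontinuous on $\{\Sigma\ge0\}$. Next put $H=K(I-K)^{-1}$. The path $(I+tH)(\Sigma^{1/2}+tI)$ has determinant at least $ct^n$. Using it as a competitor, and noting that $K(I+H)=H$, we get
\begin{equation}\label{Jupper}
J(K,\Sigma)\le-\half\tr(H\Sigma)+C\big(1+\sqrt{\tr\Sigma}\big).
\end{equation}

\begin{proposition}\label{beam}
Let $\Sigma>0$. There is a smooth path $A$ of invertible matrices with $A(0)=\Sigma^{1/2}$ such that $P=A'A^{-1}$ is symmetric and
\begin{equation}\label{riccati}
P'+P^2=-(AA^T)^{-1},\qquad P(1)=K .
\end{equation}
For any such path set $\alpha=-\half\int_0^1\log\det(2\pi AA^T)\,dt$. Then $P\ge K$, and:
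\begin{enumerate}
\item $J(K,\Sigma')\ge\alpha-\half\tr(P(0)\Sigma')$ for all $\Sigma'\ge0$. For $\Sigma'=\Sigma$ both sides equal $\cA_K(A)$.
\item $J(K,\cdot)$ is differentiable at $\Sigma$, with gradient $-\half P(0)$.
\item Every trajectory $Y(t)=A(t)\xi$, $\xi\in\R^n$, satisfies
\[
\int_0^1\big(\half|Y'|^2+\log\rho_t(Y)\big)dt-\half\qf{K}{Y(1)}=\alpha-\half\qf{P(0)}{Y(0)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $s_0>0$ with $s_0I<e^{-2|K|}\Sigma$, and a smooth nondecreasing function $\ell$ on $\R$ equal to $\log$ on $[s_0,\infty)$. Replace $\log\det AA^T$ by $\tr\ell(AA^T)$ in $\cA_K$. The modified functional has a minimizer with $A(0)=\Sigma^{1/2}$, by the direct method. Every minimizer is $C^2$ and satisfies
\[
A''=-\ell'(AA^T)A,\qquad A'(1)=KA(1).
\]

Suppose that $A(t_0)\xi=0$ for a unit vector $\xi$ and some $t_0\in(0,1]$. We claim that $A'(t_0)\xi=0$. For $t_0=1$ this follows from the boundary condition. For $t_0<1$, multiply $A$ on the right by the reflection $I-2\xi\xi^T$ on $[t_0,1]$. The new path is continuous and has the same action, so it is a minimizer. It is thus $C^1$, which proves the claim. Now $A\xi$ solves a linear second order equation with zero data at $t_0$. Hence $A(0)\xi=0$, a contradiction.

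So $A$ is invertible, and $P'+P^2=-\ell'(AA^T)$ with $P(1)=K$. The transpose of $P$ solves the same Cauchy problem, so $P$ is symmetric. Then $P'\le0$ and $P\ge K$. It follows that $(|A\xi|^2)'\ge-2|K||A\xi|^2$ for every $\xi$, whence $AA^T>s_0I$ on $[0,1]$. This gives \eqref{riccati} and the smoothness of $A$.

Now let $A$ be any path as in the statement. Again $P'\le0$, so $P\ge K$. Let $B$ be a path of finite action, and put $\Gamma=BB^T$. By \eqref{riccati},
\[
|B'|^2\ge2\langle PB,B'\rangle-|PB|^2=(\tr P\Gamma)'+\tr\big((AA^T)^{-1}\Gamma\big).
\]
The inequality $\tr X-\log\det X\ge n$, valid for $X>0$, gives
\[
\tr\big((AA^T)^{-1}\Gamma\big)-\log\det(2\pi e\Gamma)\ge-\log\det(2\pi AA^T).
\]
Adding and integrating, we find $\cA_K(B)\ge\alpha-\half\tr(P(0)\Gamma(0))$, with equality for $B=A$. This is (1).

Near $\Sigma$, the function $J(K,\cdot)$ lies between the affine function in (1) and the smooth function $\Sigma'\mapsto\cA_K(A+\Sigma'^{1/2}-\Sigma^{1/2})$. All three agree at $\Sigma$, which proves (2). Finally, $Y'=PY$ and \eqref{riccati} give $\qf{P}{Y}'=|Y'|^2-|\xi|^2$. Since $\log\rho_t(Y)=-\half|\xi|^2-\half\log\det(2\pi AA^T)$, (3) follows by integration.
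\end{proof}

A beam issued from a point can be computed explicitly. Put $\Xi(s)=\int_s^\infty e^{-r^2/2}dr$.

\begin{proposition}\label{explicit}
If $\kappa_1,\dots,\kappa_n$ are the eigenvalues of $K$, then
\[
e^{J(K,0)}=\prod_{i=1}^n\sqrt{\frac e{2\pi}}\;\Xi(s_i)\exp\Big(\frac{s_ie^{-s_i^2/2}}{2\,\Xi(s_i)}\Big),
\]
where $s_i$ is the unique real solution of $se^{s^2/2}\Xi(s)=\kappa_i$. In particular $e^{J(0,0)}=(\sqrt e/2)^n$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{beam} with $\Sigma=\eps I$. By (1) and $P\ge K$,
\[
J(K,\eps I)-C\eps\le\alpha\le J(K,0).
\]
So $\alpha\to J(K,0)$ as $\eps\to0$, by lower semicontinuity. We may take $A$ diagonal in an eigenbasis of $K$, which reduces the proof to $n=1$, $K=\kappa$.

In that case $A''=-1/A$, so $A=be^{-(A')^2/2}$ for a constant $b>0$. With $s=A'(1)$ we have
\[
s=\kappa be^{-s^2/2},\qquad 1=b\int_s^{A'(0)}e^{-r^2/2}dr,\qquad\int_0^1(A')^2=1+sA(1)-A(0)A'(0).
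\]
By \eqref{coercive} and \eqref{Jupper}, both $\log b=\int_0^1(\half(A')^2+\log A)$ and $s=\kappa A(1)$ stay bounded. Since $A(0)\to0$ and $A'(0)\ge s$, we get $A'(0)\to+\infty$ and $A(0)A'(0)\to0$. Thus every cluster point of $(b,s)$ satisfies $b=1/\Xi(s)$ and $se^{s^2/2}\Xi(s)=\kappa$. The last equation determines $s$, because its left side has derivative $e^{s^2/2}\int_s^\infty(r-s)^2e^{-r^2/2}dr>0$. It remains to pass to the limit in $\alpha=-\log(\sqrt{2\pi}\,b)+\half\int_0^1(A')^2$.
\end{proof}

\subsection*{The constant of an inscribed ball}
Let $\om$ be nondegenerate and fix $x_0\in M$. For $a\in[0,\infty)^m$ set
\[
F(a)=\int_V\min_j\big(a_je^{-z\cdot e_j}\big)\,dz .
\]
We also write $F(a_j)$ for $F(a_1,\dots,a_m)$. By (H2), $F$ is finite and continuous. It is concave, nondecreasing and homogeneous of degree one. Moreover $F(1,\dots,1)=k!\,|Q|$, where
\[
Q=\{z\in V:\ z\cdot e_j<1\text{ for all }j\}.
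\]
If the $e_j$ are affinely independent, a translation in $z$ makes any positive coefficients $a_j$ equal, and we get
\begin{equation}\label{Fsimplex}
F(a)=k!\,|Q|\prod_ja_j^{\beta_j}.
\end{equation}

Write $e_j^\perp=W\oplus V_j$ with $V_j=V\cap e_j^\perp$, and let $\Pi_j$ be the orthogonal projection on $V_j$. A symmetric operator $S$ on $W$ is extended by zero on $V_j$. For $\theta\in[0,\infty)^m$ we define $G(\theta)$, and then $\cC(x_0)$, by
\begin{equation}\label{constant}
G(\theta)=\sup_{S>0}\ \det(2\pi eS)^{1/2}\,F\big(\theta_je^{J(K_j,S)}\big),
\qquad
\frac1{\cC(x_0)}=\max_{\theta_1+\dots+\theta_m=1}G(\theta).
\end{equation}
The determinant is taken on $W$. If $W=\{0\}$, then $S=0$, the determinant is $1$, and integration over $W$ means evaluation at $0$. In that case $G$ is given by Proposition \ref{explicit}.

The next lemma shows that \eqref{constant} makes sense. It also provides smooth beams which almost realize the supremum and whose initial data fit together.

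\begin{lemma}\label{match}
The function $G$ is finite and continuous, and the maximum in \eqref{constant} is attained at a unique point $\theta(x_0)$, which has positive entries. If the $e_j$ are affinely independent, then $\theta(x_0)=\beta$.

Furthermore, for $0<\eps<1$ there is $S_\eps>0$ on $W$ such that the objects $A_j,P_j,\alpha_j$ given by Proposition \ref{beam} for $(K_j,S_\eps+\eps\Pi_j)$ have the following properties.
\begin{enumerate}
\item[(a)] $F\big(a_je^{-\qf{P_j(0)}{\eta}/2}\big)=F(a)\,e^{-\qf{S_\eps^{-1}}{\eta}/2}$ for all $a\in[0,\infty)^m$ and $\eta\in W$.
\item[(b)] $G_\eps(\theta):=\det(2\pi S_\eps)^{1/2}F(\theta_je^{\alpha_j})$ satisfies $G_\eps\le G$, and $G_\eps\to G$ pointwise as $\eps\to0$.
\item[(c)] $S_\eps$, $S_\eps^{-1}$ and $\int_0^1(|A_j'|^2+|\log\det A_j|)\,dt$ are bounded independently of $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $W\ne\{0\}$. For $0\le\eps<1$ put
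\[
\Phi_\eps(S)=\half\log\det(2\pi eS)+\sum_j\beta_jJ(K_j,S+\eps\Pi_j).
\]
By \eqref{Jupper} and Lemma \ref{geom}, $\Phi_\eps(S)\le\half\log\det S-c\tr S+C$. By \eqref{coercive}, $\Phi_\eps(I)\ge-C$. Both bounds are uniform in $\eps$. Hence $G=e^{\sup\Phi_0}F$ is finite. For $\eps>0$ the function $\Phi_\eps$ is differentiable, and it has a maximizer $S_\eps$ in a fixed compact subset of $\{S>0\}$. By Proposition \ref{beam}(2),
\begin{equation}\label{stationary}
\sum_j\beta_j\qf{P_j(0)}{\eta}=\qf{S_\eps^{-1}}{\eta}\qquad\text{for all }\eta\in W.
\end{equation}
Together with \eqref{Fsimplex}, this gives (a). If $W=\{0\}$, then (a) and the finiteness of $G$ are immediate. In both cases (c) follows from \eqref{coercive} and \eqref{Jupper}.

Put $\hat J_j=\alpha_j-\half\tr(P_j(0)S_\eps)$. Proposition \ref{beam}(1) and $P_j\ge K_j$ give
\[
J(K_j,S_\eps+\eps\Pi_j)-C\eps\le\hat J_j\le J(K_j,S_\eps).
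\]
Also $G_\eps(\theta)=\det(2\pi eS_\eps)^{1/2}F(\theta_je^{\hat J_j})$. This is trivial if $W=\{0\}$, and follows from \eqref{Fsimplex} and \eqref{stationary} otherwise. Therefore $G_\eps\le G$. By the maximality of $S_\eps$ we also have, for every $S$,
\[
G_\eps(\theta)\ge e^{-C\eps}\det(2\pi eS)^{1/2}F\big(\theta_je^{J(K_j,S+\eps\Pi_j)}\big).
\]
The lower semicontinuity of $J$ now gives (b).

In both cases $G(\theta)=F(\theta_ja_j)$ for some fixed $a_j>0$. So $G$ is continuous, and it is positive exactly when all the $\theta_j$ are. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pr}, $b\mapsto\log G(e^{b_j})$ is concave. Since $\log\sum e^{b_j}$ is strictly convex modulo constant vectors, the maximizer is unique. Under \eqref{Fsimplex} it is the maximizer of $\prod\theta_j^{\beta_j}$, namely $\beta$.
\end{proof}

\begin{remark}
Let $W=\{0\}$. The Lagrange condition in \eqref{constant} says that $\theta_j(x_0)$ is the fraction of the integral $F$ carried by the region where the $j$-th term is the smallest. So $\sum\theta_j(x_0)\delta_{e_j}$ is the moment measure, in the sense of \cite{CK}, of the log-concave density proportional to the integrand.
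\end{remark}

\section{THE BEHAVIOR OF $\lambda_p$ AS $p\to\infty$}

\subsection*{Arbitrary domains}
For a nonzero function $g\ge0$ in $C_c(\om)$ we define
\[
g^\sharp(x)=\sup_{a\in\om}\frac{g(a)}{|x-a|+d(x)},
\qquad\text{and we set}\qquad
\cV_p=\inf_g\frac{\int_\om(g^\sharp)^p}{\int_\om g^p}.
\]
The number $|x-a|+d(x)$ is the length of the shortest route from $a$ to $\partial\om$ through $x$. Thus $\log g^\sharp$ is the Kantorovich transform of $\log g$, the cost being the logarithm of this length.

\begin{theorem}\label{general}
For every bounded domain and every $p\ge4N$,
\[
16^{-N-1}\,\cV_p\le\lambda_p\le\cV_p .
\]
\end{theorem}

The lower bound uses homotheties towards nearest points. This device is related to the proof of Hardy's inequality for $p>N$ in \cite{Av}.

\begin{proof}
On a curve of length $l$ from $a$ to $\partial\om$ we have $g^\sharp\ge g(a)/l$. Hence $w_{g^\sharp}\ge g$, and \eqref{weight} gives $\lambda_p\le\cV_p$.

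For the other inequality take $u\in C_c^\infty(\om)$ and finite ordered sets $X\subset\om$, $X'\subset\partial\om$. On $\R^N$ define
\[
\Psi(x)=\max_{a\in X,\ b\in X'}\frac{|u(a)|}{|x-a|+|x-b|}.
\]
This function belongs to $L^p(\R^N)$. Fix $s>0$. Let $a(x)$ be the first maximizer of $|u(a)|-s|x-a|$ in $X$, and let $b(x)$ be the first minimizer of $|x-b|$ in $X'$. Then $x$ lies in $Z_s=\{\Psi>s\}$ exactly when
\begin{equation}\label{zone}
|u(a(x))|>s\big(|x-a(x)|+|x-b(x)|\big).
\end{equation}
By the triangle inequality, moving $x$ towards $a(x)$ leaves $a(x)$ unchanged and keeps $x$ in $Z_s$. So for $0\le t<1$ the map $x\mapsto x_t=x+t(a(x)-x)$ is an injection of $Z_s$ into itself. It is piecewise a homothety of ratio $1-t$. Put $I_1(x)=\int_0^1|\nabla u(x_t)|\,dt$ and $q=p/2\ge2N$. Minkowski's inequality gives
\[
\int_{Z_s}I_1^q\le\Big(\int_0^1(1-t)^{-N/q}dt\Big)^q\int_{Z_s}|\nabla u|^q\le4^N\int_{Z_s}|\nabla u|^q .
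\]
The same bound holds for the function $I_2$ defined with $b(x)$ in place of $a(x)$.

Since $u(b(x))=0$, \eqref{zone} implies $s<\max(I_1,I_2)$ on $Z_s$. Hence $s^q|Z_s|\le2\cdot4^N\int_{Z_s}|\nabla u|^q$. Multiplying by $ps^{q-1}$ and integrating in $s$, we obtain
\[
\int\Psi^p\le4^{N+1}\int|\nabla u|^q\Psi^q .
\]
By the Cauchy--Schwarz inequality, $\int\Psi^p\le16^{N+1}\int|\nabla u|^p$. As $X$ and $X'$ increase to dense sets, $\Psi$ increases to $|u|^\sharp$ on $\om$. Therefore $\cV_p\int|u|^p\le16^{N+1}\int|\nabla u|^p$.
\end{proof}

\begin{remark}\label{ball}
Put $Z(a)=\int_\om(|x-a|+d(x))^{-p}dx$. Then $g(a)^pZ(a)\le\int(g^\sharp)^p$, so $\cV_p\ge1/\int_\om Z^{-1}$. In the unit ball, $|x-a|+d(x)\le1-|a|/2$ on a set of points $x$ of measure at least $c$. For $|a|\le\frac14$ take $|x|\ge\half$ with $a\cdot x\ge\frac34|a||x|$, and otherwise take $|x-a|\le\frac1{16}$. Hence $Z(a)\ge ce^{p|a|/2}$. With \eqref{known}, this shows that $\lambda_p$ has the exact order $p^N$ in the ball. Some hypothesis is therefore necessary for \eqref{intro}.
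\end{remark}

\subsection*{Nondegenerate domains}
Let $k_*$ be the least value of $k(x)$ on $M$. Let $\cC_*$ be the least value of $\cC(x)$ among the points with $k(x)=k_*$, and put
\[
M_*=\{x\in M:\ k(x)=k_*,\ \cC(x)=\cC_*\}.
\]
We can now state our main result.

\begin{theorem}\label{main}
If $\om$ is nondegenerate and has inradius $1$, then
\[
\lim_{p\to\infty}\frac{\lambda_p}{p^{(k_*+1)/2}}=\cC_* .
\]
\end{theorem}

We deduce it from two matching estimates at a single point $x_0\in M$, which we place at the origin. In both we use the variables
\begin{equation}\label{scaling}
x=\frac zp+\frac\eta{\sqrt p},\qquad z\in V,\ \eta\in W,\qquad dx=p^{-(N+k)/2}\,dz\,d\eta .
\end{equation}

\begin{proposition}\label{upper}
One has $\limsup p^{-(k+1)/2}\lambda_p\le\cC(x_0)$.
\end{proposition}

\begin{proof}
Fix $\eps$, let $\theta=\theta(x_0)$, and take the beams of Lemma \ref{match}, with densities $\rho_{j,t}$. They solve an ordinary differential equation, so they extend slightly beyond $[0,1]$. Let $D_j$ be the closed $p^{-3/8}$-neighborhood of $[0,e_j]$. For $y\perp e_j$ define
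\begin{gather*}
U_j(te_j+y)=1-t+\frac{g_j(t)}p-\frac12\qf{P_j(t)}{y},\\
g_j(t)=\int_t^1\Big(\log\theta_j-\frac12\log\det(2\pi A_jA_j^T)\Big)ds .
\end{gather*}
By \eqref{riccati}, on $D_j$ we have
\[
|\nabla U_j|^2=1-\frac{2g_j'}p-\qf{(A_jA_j^T)^{-1}}{y}+O(p^{-3/2}).
\]
Hence $|\nabla U_j|^p\le(1+o(1))\,\theta_j\,\rho_{j,t}(\sqrt p\,y)$ there. So the weight
\[
\varphi=\max\Big(p^{-N/p},\ \max_j|\nabla U_j|\mathbf 1_{D_j}\Big)
\]
satisfies $\int_\om\varphi^p\le(1+o(1))p^{-n/2}$.

Fix $(z,\eta)$, let $x$ be as in \eqref{scaling}, and let $\gamma$ be a curve from $x$ to a point $b\in\partial\om$. If its length exceeds $1+p^{-4/5}$, then $\int_\gamma\varphi\ge1+\half p^{-4/5}$ for large $p$.

Otherwise $b$ is close to a contact point, say $b=h_j(y)e_j+y$. As $K_j<I$ and $\eta\perp e_j$,
\[
|b-x|^2\ge1+c|y|^2-C|y|p^{-1/2}-C/p .
\]
This gives $|y|=O(p^{-2/5})$ and $|b-x|\ge1-C/p$. The length of $\gamma$ thus exceeds $|b-x|$ by $O(p^{-4/5})$. So $\gamma$ stays within $O(p^{-2/5})$ of $[x,b]$, and it lies in $D_j$. Since $g_j(1)=0$ and $P_j(1)=K_j$, we have $U_j(b)=O(|y|^3+|y|^2/p)=o(1/p)$. Consequently
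\[
\int_\gamma\varphi\ge U_j(x)-U_j(b)=1+\frac1p\Big(\log\theta_j+\alpha_j-z\cdot e_j-\frac12\qf{P_j(0)}{\eta}+o(1)\Big),
\]
with $o(1)$ independent of $\gamma$. The two cases together show that
\begin{equation}\label{pointlow}
\liminf_{p\to\infty}w_\varphi(x)^p\ge\min_j\ \theta_j\exp\big(\alpha_j-z\cdot e_j-\half\qf{P_j(0)}{\eta}\big).
\end{equation}
By Lemma \ref{match}(a), the integral of the right side in $(z,\eta)$ is $G_\eps(\theta)$. Fatou's lemma and \eqref{weight} give $\limsup p^{-(k+1)/2}\lambda_p\le1/G_\eps(\theta)$. Now let $\eps\to0$.
\end{proof}

The reverse estimate records how the energy is shared among the rays.

\begin{proposition}\label{lower}
Let $\cO\subset\R^N$ be an open neighborhood of $T(x_0)$, and let $r>0$ be small enough. Along a sequence $p\to\infty$, let $v_p\in W^{1,p}_0(\om)$ be nonnegative, with $I_p=\int_\cO|\nabla v_p|^p>0$ and
\[
I_p^{-1}|\nabla v_p|^p\mathbf 1_\cO\,dx\ws\nu .
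\]
Let $E_j$ be the $\nu$-measure of the open ray $]x_0,x_0+e_j[$. Then
\[
\limsup_{p\to\infty}\frac{p^{(k+1)/2}}{I_p}\int_{B(x_0,r)}v_p^p\ \le\ G(E_1,\dots,E_m)\ \le\ \frac{E_1+\dots+E_m}{\cC(x_0)} .
\]
\end{proposition}

\begin{proof}
The second inequality follows from \eqref{constant} by homogeneity. For the first we normalize $I_p=p^{-n/2}$. The quantity to be estimated is then the integral of $v_p^p$ with respect to $dz\,d\eta$.

\emph{Step 1: consequences of Lemma \ref{morrey}.}
For small $r$, the segments from points of $B(0,r)$ to their nearest boundary points lie in a compact subset of $\cO$. By Lemma \ref{morrey} and \eqref{decay}, for large $p$,
\begin{equation}\label{tail}
v_p(x)^p\le C_Nd(x)^{p-N}\le Ce^{-c(|z|+|\eta|^2)}\qquad\text{on }B(0,r).
\end{equation}
It therefore suffices to treat the region $|z|,|\eta|\le L$, with $L$ arbitrary and fixed.

Fix $\eps<1/16$, and put $\delta=\sqrt\eps$ and $\tau=1-2\delta$. Suppose that two points $x',x''$ are within $o(1)$ of a ray, and that $|x'-x''|=\delta+a/p$ with $a$ bounded. Then Lemma \ref{morrey} gives
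\begin{equation}\label{short}
|v_p(x')-v_p(x'')|\le\delta+\frac{a+\omega+o(1)}p,\qquad\omega=\delta\log(C_N\delta^{-N}).
\end{equation}
Throughout, $o(1)$ refers to $p\to\infty$ with $L$ and $\eps$ fixed, and it is uniform in the other variables.

\emph{Step 2: integration along one beam.}
Take the beams of Lemma \ref{match} and fix $j$. For $\eta\in W$ and $\zeta\in V_j$ with $|\eta|\le L$ and $|\zeta|\le1$, set
\[
\xi=A_j(0)^{-1}(\eta+\zeta),\qquad Y(t)=A_j(t)\xi,\qquad X(t)=(\delta+\tau t)e_j+\frac{Y(t)}{\sqrt p}.
\]
Let $\EE$ be the mean in $\zeta$ for the centered Gaussian law of covariance $\eps I$ on $V_j$, conditioned on $|\zeta|\le1$. The probability $\pi_\eps$ of this event tends to $1$ as $\eps\to0$. Define
\[
\cE_j(\eta)=\EE\int_0^1\frac{|\nabla v_p(X(t))|^p}{\rho_{j,t}(Y(t))}\,dt .
\]
Let $\varrho$ be the centered Gaussian density on $W$ with covariance $S_\eps$. If $\eta$ has density $\varrho$ and $\zeta$ is independent and unconditioned, then $Y(t)$ has density $\rho_{j,t}$. The curves $X$ shrink to the segment $[\delta e_j,(1-\delta)e_j]$. A change of variables therefore gives
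\begin{equation}\label{share}
\limsup_{p\to\infty}\int_{|\eta|\le L}\cE_j\,\varrho\,d\eta\le\frac{E_j}{\pi_\eps\tau}.
\end{equation}

We go from the point $x$ of \eqref{scaling} to $X(0)$, then along $X$, and then to the boundary point $b=h_j(Y(1)/\sqrt p)\,e_j+Y(1)/\sqrt p$. The first and last steps have lengths
\[
\delta+\frac1p\Big(\frac{|\zeta|^2}{2\delta}-z\cdot e_j+o(1)\Big)
\qquad\text{and}\qquad
\delta-\frac1p\Big(\frac12\qf{K_j}{Y(1)}+o(1)\Big),
\]
and we apply \eqref{short} to them. The map $(t,\eta,\zeta)\mapsto X(t)$ is a diffeomorphism, so $v_p$ is absolutely continuous along almost every curve $X$. For a.e.\ $\eta$, H\"older's inequality gives
\begin{align*}
\EE\big[v_p(X(0))-v_p(X(1))\big]
&\le\cE_j^{1/p}\Big(\EE\int_0^1|X'|^{\frac p{p-1}}\rho_{j,t}(Y)^{\frac1{p-1}}dt\Big)^{\frac{p-1}p}\\
&\le(\cE_j+\delta)^{1/p}\Big(\tau+\frac1p\,\EE\int_0^1\Big(\frac{|Y'|^2}{2\tau}+\tau\log\rho_{j,t}(Y)\Big)dt+\frac{o(1)}p\Big).
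\end{align*}

Assume for the moment that $\cE_j(\eta)\le p$, so that $(\cE_j+\delta)^{1/p}=1+o(1)$. By concavity, $2\delta+\tau(\cE_j+\delta)^{1/p}\le(\cE_j+3\delta)^{1/p}$. Adding the three steps and using $v_p(b)=0$, we obtain
\begin{equation}\label{three}
v_p(x)\le(\cE_j+3\delta)^{1/p}+\frac{B-z\cdot e_j+o(1)}p,
\end{equation}
where
\[
B=2\omega+\EE\Big[\frac{|\zeta|^2}{2\delta}+\int_0^1\Big(\frac{|Y'|^2}{2\tau}+\tau\log\rho_{j,t}(Y)\Big)dt-\frac12\qf{K_j}{Y(1)}\Big].
\]

By Lemma \ref{match}(c), $\EE|\xi|^2$ is bounded independently of $\eps$, and hence so is the mean of $\int_0^1(|Y'|^2+|\log\rho_{j,t}(Y)|)\,dt$. So replacing $\tau$ by $1$ in $B$ costs $O(\delta)$, after which Proposition \ref{beam}(3) applies. Moreover $\EE\zeta=0$, $\EE|\zeta|^2\le N\eps$ and $P_j(0)\ge K_j$. It follows that
\[
B\le\alpha_j-\half\qf{P_j(0)}{\eta}+r_\eps,
\]
where $r_\eps$ does not depend on $p,j,\eta$ and tends to $0$ with $\eps$. Raising \eqref{three} to the power $p$, we find
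\begin{equation}\label{pointup}
v_p(x)^p\le\big(\cE_j(\eta)+3\delta\big)\exp\big(\alpha_j-z\cdot e_j-\half\qf{P_j(0)}{\eta}+r_\eps+o(1)\big).
\end{equation}
If instead $\cE_j(\eta)>p$, then \eqref{pointup} holds for large $p$ by \eqref{tail}.

\emph{Step 3: combining the beams.}
Take the minimum over $j$ in \eqref{pointup} and integrate in $z$. By Lemma \ref{match}(a) and (b),
\[
\int_{|z|\le L}v_p^p\,dz\le e^{r_\eps+o(1)}\,G\big(\cE_j(\eta)+3\delta\big)\,\varrho(\eta).
\]
The function $G$ is concave, nondecreasing and homogeneous, like $F$. Jensen's inequality and \eqref{share} give
\[
\limsup_{p\to\infty}\iint_{|z|,|\eta|\le L}v_p^p\,dz\,d\eta\le e^{r_\eps}\,G\Big(\frac{E_j}{\pi_\eps\tau}+3\delta\Big).
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take any sequence $p\to\infty$ and a small $r>0$. After extraction we may assume that
\[
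p^{-(k_*+1)/2}\lambda_p\to\Lambda,\qquad
\frac{|\nabla u_p|^p}{\lambda_p}dx\ws\nu,\qquad
\int_{B(x,r)}u_p^p\to a_x\quad(x\in M).
\]
Here $\nu$ is a probability, and $\Lambda\le\cC_*$ by Proposition \ref{upper}. By Lemma \ref{morrey}, $u_p^p\le Cp^{n/2}\lambda_pd^{p-N}$, which tends to zero uniformly away from $M$. Thus $u_p^p\,dx\ws\sum a_x\delta_x$ and $\sum a_x=1$.

Let $E(x)$ be the vector of the $\nu$-measures of the open rays from $x$, and let $|E(x)|$ be the sum of its entries. Write $G_x$ for the function $G$ at $x$. Proposition \ref{lower} with $\cO=\R^N$ gives $a_x=0$ if $k(x)>k_*$, and $a_x\le\Lambda G_x(E(x))$ if $k(x)=k_*$. Summing over the points with $k(x)=k_*$, we get
\begin{equation}\label{chain}
1=\sum a_x\le\Lambda\sum G_x(E(x))\le\Lambda\sum\frac{|E(x)|}{\cC(x)}\le\frac\Lambda{\cC_*}\le1 .
\end{equation}
Hence $\Lambda=\cC_*$.
\end{proof}

\subsection*{Convex polytopes}
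For polytopes the largest ball need not be unique.

\begin{corollary}\label{polytope}
Let $\om$ be any convex polytope of inradius $1$. Define $k$ and $F$ from the contact directions of a point in the relative interior of $M$. Then
\[
\lambda_p\sim\frac{(2/\sqrt e)^{k-1}}{\max\{F(\theta):\ \sum\theta_j=1\}}\ p^{(k+1)/2}.
\]
\end{corollary}

\begin{proof}
Let the chosen point be $0$. Suppose that $z\in V$ and $z\cdot e_j\le0$ for all $j$. Then $tz\in M$ for small $t>0$, hence also $-tz\in M$, and this forces $z=0$. So $Q$ is a bounded polytope of $V$ with a single largest ball. The formula holds for $Q$. For $k\ge2$ this follows from Theorem \ref{main} and Proposition \ref{explicit}, and for $k=1$ from the exact value in \eqref{known}. Since $\om\subset Q+W$, Fubini's theorem gives $\lambda_p(\om)\ge\lambda_p(Q)$.

For the converse, let $\varphi$ be the weight built for $Q$ in Proposition \ref{upper}, or $\varphi=1$ if $k=1$. Fix a small $r>0$. On $\overline\om$ let $\psi(z+\eta)$ equal $\varphi(z)$ if $|\eta|\le r$, and $p^{-N/p}$ otherwise. Then
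\[
\int_\om\psi^p\le|B_W(0,r)|\int_Q\varphi^p+O(p^{-N}).
\]
Fix $z\in V$ and $\eta\in W$ with $|\eta|<r$. For large $p$, a curve of length at most $1+p^{-4/5}$ from $z/p+\eta$ to $\partial\om$ ends on $\partial Q+W$, and its $W$-component varies by $o(1)$. Projecting it on $V$, we see that its $\psi$-length is at least $w_\varphi(z/p)$. Longer curves have $\psi$-length at least $1+\half p^{-4/5}$. Thus $\liminf w_\psi(z/p+\eta)^p$ is at least the right side of \eqref{pointlow} for $Q$, or $e^{-|z|}$ if $k=1$. We conclude by Fatou's lemma and \eqref{weight}, as in Proposition \ref{upper}.
\end{proof}

\begin{example}
For a regular polytope, the uniqueness in Lemma \ref{match} gives $\theta_j=1/m$. So the maximum of $F$ is $N!\,|\om|/m$, which yields \eqref{examples}. For a simplex of inradius $1$, $\beta_j$ is the fraction of the surface area carried by the $j$-th facet, and
\[
\lambda_p\sim\frac{(2/\sqrt e)^{N-1}}{N!\,|\om|}\Big(\prod_j\beta_j^{-\beta_j}\Big)p^{(N+1)/2}.
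\]
\end{example}

\section{IDENTIFICATION OF THE LIMITS}

The case of equality in \eqref{chain} tells us which solutions of the limit transport problem come from eigenfunctions. For $x\in M$ we write $e_j(x)$ for the contact directions, and $\mathcal H^1_{x,j}$ for the length measure on $[x,x+e_j(x)]$.

\begin{theorem}\label{limits}
Let $\om$ be nondegenerate, with inradius $1$. Every cluster point $(u_\infty,f_\infty,\sigma_\infty,\mu_\infty)$ satisfies:
\begin{enumerate}
\item $\spt f_\infty\subset\argmax u_\infty\subset M_*$;
\item $\displaystyle\sigma_\infty=-\sum_{x\in M_*}f_\infty(\{x\})\sum_j\theta_j(x)\,e_j(x)\,\mathcal H^1_{x,j}$ and $\mu_\infty=|\sigma_\infty|$.
\end{enumerate}
In particular, if $M_*$ is a single point, then the whole families $(f_p)$, $(\sigma_p)$ and $(\mu_p)$ converge.
\end{theorem}

For (1) we need to know that the energy is exponentially small away from the rays. From now on $p$ runs through a sequence along which $u_p\to u_\infty$.

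\begin{lemma}\label{agmon}
Let $Z\subset\overline\om$ be compact and disjoint from $\bigcup_{x\in M}T(x)$. Then $\int_Z|\nabla u_p|^p=O(e^{-cp})$.
\end{lemma}

\begin{proof}
It suffices to prove the bound in a neighborhood of each $x_1\in Z$. Since $x_1$ lies on no ray, $d(x_1)+\dist(x_1,M)>1$. Put $s=u_\infty(x_1)\le d(x_1)$.

If $s<d(x_1)$, choose $\delta>0$ and $b\in(0,1)$ with $s+\delta<b\,d(x_1)$, and let $w=s+\delta-b|x-x_1|$. Testing \eqref{pde} with $(w-u_p)_+$ and using Young's inequality, we get
\[
\int_{\{w>u_p\}}|\nabla u_p|^p\le b^p|\om| .
\]
For large $p$ the set $\{w>u_p\}$ contains a fixed neighborhood of $x_1$.

If $s=d(x_1)$, choose $\delta>0$ and $b\in(0,1)$ with $s-\delta+b\dist(x_1,M)>1$, and let $w=(s-\delta+b|x-x_1|)_+$. Testing with $(u_p-w)_+$ gives
\[
\int_{\{u_p>w\}}|\nabla u_p|^p\le b^p|\om|+p\lambda_p\int_{\{u_p>w\}}u_p^p .
\]
For large $p$ the set $\{u_p>w\}$ avoids a fixed neighborhood of $M$. So $u_p\le1-c$ on it, and the right side is $O(e^{-cp})$. Since $u_p>0$ in $\om$, this set contains the intersection of $\om$ with a fixed neighborhood of $x_1$.
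\end{proof}

\begin{proof}[Proof of Theorem \ref{limits}]
The first inclusion in (1) is part of \cite[Theorem 5.1]{CDJ}. For the second, let $x_0\in M\setminus M_*$. Choose a smooth function $0\le\chi\le1$ which equals $1$ on an open neighborhood $\cO$ of $T(x_0)$ and vanishes near the other sets $T(x)$. We test \eqref{pde} with $\chi u_p$. By Lemma \ref{agmon}, the term containing $\nabla\chi$ is exponentially small. So is $\lambda_pu_p^p$ away from $M$. Therefore
\[
I_p:=\int_\cO|\nabla u_p|^p\le\lambda_p\int_{B(x_0,r)}u_p^p+O(e^{-cp}).
\]
Lemma \ref{morrey} gives $0<u_p(x_0)^p\le Cp^{n/2}I_p$. By Theorem \ref{main} and Proposition \ref{lower}, the first term on the right is at most $(q+o(1))I_p$. Here $q=0$ if $k(x_0)>k_*$, and $q=\cC_*/\cC(x_0)<1$ otherwise. Hence $I_p=O(e^{-cp})$, and so $u_\infty(x_0)<1$. Since $u_\infty\le d$, this proves (1).

For (2) we extract a further subsequence and use the notation of the proof of Theorem \ref{main}. All the inequalities in \eqref{chain} are equalities. Hence $\nu$ is concentrated on the open rays issued from $M_*$. By the uniqueness in Lemma \ref{match},
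\begin{equation}\label{shares}
E(x)=a_x\,\theta(x)\qquad\text{for }x\in M_* .
\end{equation}
From $u_p^{p-1}\le u_p^p+1/p$ we get $f_\infty\le\sum a_x\delta_x$. Both are probabilities, so $a_x=f_\infty(\{x\})$.

Put $s_p=|\nabla u_p|^p/\lambda_p$. The densities of $|\sigma_p|$ and $\mu_p$ are $\lambda_p^{-i/p}s_p^{1-i/p}$, with $i=1$ and $i=2$ respectively. Since $s^{1-i/p}\le s+i/p$ and $\lambda_p^{1/p}\to1$, their cluster points are at most $\nu$. Testing \eqref{pde} with $d$ gives
\[
\int\nabla d\cdot\sigma_p=\int u_p^{p-1}\,d(x)\,dx\to1 .
\]
So $|\sigma_p|(\om)\to1$ and $|\sigma_p|\ws\nu$. By the Cauchy--Schwarz inequality $|\sigma_p|(\om)^2\le\mu_p(\om)$, whence $\mu_\infty=\nu$. Furthermore, the identity
\[
\big|\sigma_p-|\sigma_p|\nabla d\big|^2=2|\sigma_p|\big(|\sigma_p|-\sigma_p\cdot\nabla d\big)
\]
shows that $\sigma_p-|\sigma_p|\nabla d\to0$ in $L^1$.

A point of the open ray $]x,x+e_j(x)[$ has a unique nearest boundary point, so $\nabla d$ tends to $-e_j(x)$ there. Thus $\sigma_\infty=-e_j(x)\nu$ on this ray. Near each of its points $\dive\sigma_\infty=0$, so $\nu$ is a constant multiple of $\mathcal H^1_{x,j}$ on the ray. The constant is given by \eqref{shares}, and (2) follows.
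\end{proof}

\begin{example}
Take an equilateral triangle and a square with disjoint closures, both of inradius $1$. Join a vertex of one to a vertex of the other by a thin corridor which avoids the two closed inscribed discs. If the corridor is thin enough, then $M$ consists of the two centers $x_\triangle$ and $x_\square$, and the domain is nondegenerate. We may make it smooth by shrinking it slightly away from the discs. As in \eqref{examples},
\[
k(x_\triangle)=k(x_\square)=2,\qquad\cC(x_\triangle)=\frac1{\sqrt{3e}}<\frac1{\sqrt e}=\cC(x_\square).
\]
Hence $f_p\ws\delta_{x_\triangle}$, one third of the flux goes to the midpoint of each side of the triangle, and every limit satisfies $u_\infty(x_\square)<1$. So $\spt f_\infty=\argmax u_\infty\ne\argmax d$, which answers the question in \cite[Remark 5.2]{CDJ}.
\end{example}

\begin{remark}
When $M_*$ has several points, Theorem \ref{limits} does not say how $f_\infty$ is divided among them. Nor does it assert that the functions $u_p$ converge.
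\end{remark}

\end{document}
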